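\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[total={6.35in,8.55in}]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hG}{\hat\Gamma}

\begin{document}

\title{\Large\textbf{Sparse Vector Autoregression with Measurement Error of Unknown Covariance: Minimax Inference and a Phase Transition at Sparsity $T^{2/3}$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a $p$-dimensional Gaussian first-order vector autoregression observed for $T$ periods with white measurement error. The covariance matrices of the innovations and of the measurement error are both unknown and unstructured, subject only to eigenvalue bounds. The transition matrix has at most $s$ nonzero entries per row, has spectral norm bounded away from one, and satisfies a restricted lower bound on its singular values. For $p$ polynomial in $T$ with $p\ge T^2\log^3T$, we determine the minimax length of a confidence interval for one entry, up to logarithmic factors. It is $T^{-1/2}$ until $s\approx T^{1/2}$ and $s^2T^{-3/2}$ until $s\approx T^{2/3}$, where it jumps from $T^{-1/6}$ to a constant. Beyond that point an edge of fixed small strength cannot be detected, even among well-conditioned transition matrices. With a known measurement error covariance, consistent estimation continues up to $s=o(T/\log p)$. In the first regime, convex programming yields asymptotically normal statistics, a global test and false discovery rate control, without estimating either covariance matrix.
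\end{abstract}

\section{Introduction}

This article concerns the vector autoregression (VAR) with measurement error
\begin{equation}\label{model}
y_t=x_t+\epsilon_t,\qquad x_{t+1}=Ax_t+\eta_t .
\end{equation}
The latent series $x_t\in\RR^p$ is stationary, and only $y_1,\dots,y_T$ are observed. The innovations $\eta_t\sim N(0,Q)$ and the measurement errors $\epsilon_t\sim N(0,R)$ are two independent i.i.d.\ sequences. A nonzero entry $A_{ij}$ is a directed edge from channel $j$ to channel $i$. One wants a confidence interval for $A_{ij}$, and tests of
\begin{equation}\label{hyp}
H_{0;ij}:A_{ij}=A_{0,ij},\qquad (i,j)\in\mathcal S\subseteq[p]\times[p],
\end{equation}
either as a single global hypothesis or simultaneously with false discovery rate (FDR) control.

Motivated by brain connectivity, \citet{LKL} developed such tests in high dimensions when $Q$ and $R$ are multiples of the identity. Their statistic uses estimates of the two variances that must be accurate to $o_p(T^{-1/2})$, and they obtain these from a suitably initialized EM algorithm. They left general error covariances as an open problem. The problem matters because sources of noise such as head motion are shared among channels. It also changes the nature of the task, since two nuisance parameters become $p(p+1)$.

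We solve this problem for unstructured $Q$ and $R$ with bounded spectra, with $Q$ bounded away from singularity. We assume that $A$ has $s$-sparse rows, has a stability margin, and satisfies a restricted lower bound on its singular values. Some condition of the last kind is needed for identification. When $p$ is polynomial in $T$ and $p\ge T^2\log^3T$, the minimax length of a confidence interval for an off-diagonal entry is
\begin{equation}\label{three}
\begin{cases}
T^{-1/2}, & s\lesssim T^{1/2},\\
s^2\,T^{-3/2}, & T^{1/2}\lesssim s\ll T^{2/3},\\
1, & s\gtrsim T^{2/3},
\end{cases}
\end{equation}
up to logarithmic factors in the rates and in the boundaries. Corollary~\ref{cor:minimax} is the precise statement. For comparison, the rate $T^{-1/2}+s\log p/T$ of sparse linear regression \citep{CG} is attainable in \eqref{model} when $R$ is known. Ignorance of $R$ therefore costs nothing in the root-$T$ regime, costs a polynomial factor after it, and rules out consistency long before $s$ reaches $T$.

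Earlier work does not cover this setting. \citet{PSB} treat fixed $p$ with known $R$. The high-dimensional estimators of \citet{LW} and \citet{DD} are for known or isotropic $R$. Inference methods for high-dimensional VARs \citep{ZR,KKP,ASW,DJM} assume $R=0$, and they restrict the sparsity or the $\ell_1$ norm of a covariance or precision matrix. Removing white measurement error by higher-order Yule--Walker equations is classical \citep{Walker}, and it turns \eqref{model} into an instrumental variable regression. For high-dimensional regressions of that kind, \citet{GR} give confidence sets in terms of sensitivity constants. The normal limits of \citet{BHN} need sparse orthogonalized instruments, and those of \citet{GLT} need a sparse first stage. Neither property holds in our model, because dense $Q$ and $R$ make both objects dense. \citet{MS} study the limits imposed by many weak instruments. Our instruments are strong in the population, and the difficulty is to find them.

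Our argument has three steps.

The first step estimates $A$. To learn about a direction $v$, one needs a linear function of $y_{t-1}$ that predicts $v^\top y_t$. The coefficient vector $A^\top v$ always works, whatever $Q$ and $R$ are. Thus an estimate of $A$ supplies instruments, which supply a better estimate of $A$. We give two iterations of this kind, both started at zero. One solves linear programs of Dantzig type \citep{CT,HLL} and works up to $s\approx T^{1/2}$. The other is combinatorial, in the tradition of estimation by testing \citep{Birge}, and works up to $s\approx T^{2/3}$.

The second step removes the bias, following the scheme of \citet{ZZ} and \citet{JM}. It needs an approximate inverse of the lag-one autocovariance, which is a dense nonsymmetric matrix. We build one by feeding the learned instruments into a sequential balancing game. The game uses the approachability idea of \citet{Blackwell} and the hyperbolic cosine potential of \citet{Spencer}.

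The third step proves the lower bounds. We construct a direction $v$ whose instrument $A^\top v$ is spread over $T$ unknown coordinates and cannot be detected. This takes about $k=(T/s)^2$ rows of $A$. A different row can then be shifted along $v$, with the change absorbed by $Q$ and $R$. If $k\lesssim s$, that is, if $s\gtrsim T^{2/3}$, a shift of constant size preserves sparsity. Otherwise only a small shift can be concealed, which produces the middle rate. The calculations use the second moment method \citep{IS} and moment matching \citep{LNS}. The concealed shift is reminiscent of estimating an empirical null \citep{CJ}.

We write $[p]=\{1,\dots,p\}$, and $e_j$ for the $j$th coordinate vector. For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius and entrywise maximum norms. The largest $\ell_1$ and $\ell_2$ norms of a row are $\|\cdot\|_{r,1}$ and $\|\cdot\|_{r,2}$. The standard normal distribution function is $\Phi$. Put
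\[
\ell=\log(pT),\qquad \lambda=\sqrt{\ell/T}.
\]
Positive constants $c,C$ depend only on the number $K$ introduced below and may change between lines. In a hypothesis, $c$ is sufficiently small. The tuning constants $C_0,C_1,C_2,c_1$ also depend only on $K$ and are fixed in the proofs. ``With high probability'' means with probability at least $1-C(pT)^{-10}$, uniformly over the parameter space.

Section~\ref{sec:est} treats estimation and Section~\ref{sec:stat} the test statistics. Section~\ref{sec:inf} contains the tests and the minimax theory, and Section~\ref{sec:disc} discusses limitations. The Appendix contains the proofs.

\section{Estimation with Learned Instruments}\label{sec:est}

\subsection{Parameter space and instruments}

Fix a known constant $K\ge2$, and let $p\ge2$ and $1\le s\le p$.

\begin{assumption}\label{a1}
Every row of $A$ has at most $s$ nonzero entries, and $\|A\|_2\le1-1/K$.
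\end{assumption}
\begin{assumption}\label{a2}
$K^{-1}I\preceq Q\preceq KI$ and $0\preceq R\preceq KI$.
\end{assumption}
\begin{assumption}\label{a3}
$\|A^\top v\|_2\ge\|v\|_2/K$ whenever $\|v\|_1\le\sqrt T\|v\|_2$.
\end{assumption}

Let $\Theta(s)$ be the set of triples $(A,Q,R)$ satisfying these assumptions. Let $\Theta_0(s)\subseteq\Theta(s)$ be the subset on which all singular values of $A$ are at least $1/K$. Our upper bounds hold on $\Theta(s)$, and our lower bounds already hold on $\Theta_0(s)$. There is no bound on the number of nonzero entries in a column, so hubs are allowed.

Let $P=\Var(x_t)$ and $\Gamma_h=\EE y_{t+h}y_t^\top$. Then $\Gamma_0=P+R$ and $\Gamma_h=A^hP$ for $h\ge1$. The composite error
\[
\xi_t=y_{t+1}-Ay_t=\eta_t+\epsilon_{t+1}-A\epsilon_t
\]
is independent of $y_{t-1},y_{t-2},\dots$. Since $P\succeq Q$, we have
\begin{equation}\label{key}
\Gamma_2=A\Gamma_1,\qquad v^\top\Gamma_1A^\top v=v^\top APA^\top v\ge\kappa\|v\|_2^2,\qquad\kappa=K^{-3},
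\end{equation}
for all $v$ as in Assumption~\ref{a3}. On $\Theta_0(s)$ the matrix $A=\Gamma_2\Gamma_1^{-1}$ is identified.

To see why a condition like Assumption~\ref{a3} is needed, suppose that $A^\top v=0$ and $R\succ0$. For small $\theta$ put
\[
P'=(P^{-1}-\theta vv^\top)^{-1},\quad A'=A-\theta APvv^\top,\quad Q'=P'-A'P'A'^\top,\quad R'=R+P-P'.
\]
Then $A'P'=AP$ and $A'A=A^2$. Hence $(A',Q',R')$ and $(A,Q,R)$ give the same law of the data, although $A'\ne A$ if $\theta APv\neq0$.

A \emph{block} is a set $I\subseteq\{2,\dots,T-1\}$ of consecutive times. Its sample autocovariances are
\[
\hG_h=\hG_h(I)=|I|^{-1}\sum_{t\in I}y_{t-1+h}\,y_{t-1}^\top,\qquad h=0,1,2 .
\]
We use four blocks $I_1,\dots,I_4$ of length $n=\lfloor T/5\rfloor$, and subdivide some of them. Distinct blocks and sub-blocks are always separated by $\lceil C_0\ell\rceil$ times. Ties in the programs below are broken by a fixed measurable rule, and an infeasible program returns zero.

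The block $I_1$ is used to improve an approximate instrument $B^\top v$. For a matrix $B$, a number $L\ge1$ and a unit vector $v$, define
\begin{equation}\label{inst}
w(v;B,L)\in\arg\max\big\{v^\top\hG_1(I_1)\,w:\ \|w\|_2\le1,\ \|w-B^\top v\|_1\le L\|v\|_1\big\}.
\end{equation}

\begin{proposition}\label{prop:inst}
There is $c_1\in(0,1]$ for which the following holds on $\Theta(s)$ with high probability. For all $B$, all $L\ge1$ and all unit vectors $v$ such that $\|B-A\|_{r,1}\le L$ and $L\lambda\|v\|_1\le c_1$,
\[
v^\top\Gamma_1\,w(v;B,L)\ge\kappa/2 .
\]
\end{proposition}

The radius $L$ may diverge. The vector $B^\top v$ can then be far from $A^\top v$, and it only serves to localize the search.

\subsection{Two algorithms and their consistency}

The first algorithm uses the coordinates of $y_{t-1}$ and of $By_{t-1}$ as instruments, where $B$ is the current estimate. It does not need to know $s$.

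\begin{algo}[Iterated linear programs]\label{alg:lp}
Compute $\hG_1,\hG_2$ on $I_2$ and set $B^{(0)}=0$. For $k=0,\dots,\lceil\log_2p\rceil$, put $L_k=1+2^{-k}\sqrt p$ and let each row of $B^{(k+1)}$ have the smallest $\ell_1$ norm allowed by the constraints
\[
\|\hG_2-B^{(k+1)}\hG_1\|_{\max}\le C_1\lambda,\qquad
\|(\hG_2-B^{(k+1)}\hG_1)B^{(k)\top}\|_{\max}\le2C_1L_k\lambda .
\]
Return the last iterate as $\hat A$.
\end{algo}

Each iteration multiplies the error bound by a factor of order $s\lambda$, which gives nothing when $s\lambda$ is large. The second algorithm instead halves the \emph{number} of badly estimated rows. Let $\mathcal V$ be a Euclidean $(pT)^{-1}$-net of the $2s$-sparse unit vectors, and let $\mathcal N$ be such a net of the $s$-sparse vectors in the unit ball. Each net is a subset of the set it covers and has at most $e^{Cs\ell}$ points.

\begin{algo}[Halving the bad rows]\label{alg:half}
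Divide $I_2$ into $\lfloor\log_2p\rfloor+1$ sub-blocks of length $n_1\ge cT/\ell$, followed by one of length at least $n_1\vee(n/3)$. Set
\[
B=0,\qquad N=p,\qquad L=1\vee(8C_2/\kappa)\,s\sqrt{2\ell/n_1}.
\]
On each sub-block $I$ in turn, do the following.
\begin{enumerate}
\item Let $\mathcal B$ consist of all matrices obtained from $B$ by replacing at most $N$ rows with elements of $\mathcal N$. Put $\tau=C_2\sqrt{s\ell/|I|}$.
\item Say that $B'\in\mathcal B$ \emph{rejects} row $i$ of a matrix $M$ if, for some $v\in\mathcal V$, the vector $w=w(v;B',L)$ satisfies
\[
w^\top\hG_0w\le3K^2\quad\text{and}\quad|e_i^\top(\hG_2-M\hG_1)w|>\tau .
\]
\item Find $M$ with $s$-sparse rows such that each $B'\in\mathcal B$ rejects at most $N/4$ rows of $M$. Replace $B$ by $M$, and $N$ by $\lfloor N/2\rfloor$.
\end{enumerate}
Return the last $B$ as $\hat A$.
\end{algo}

\begin{theorem}\label{thm:est}
Let $(A,Q,R)\in\Theta(s)$ and $\ell^3\le cT$. Assume that either
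\begin{enumerate}[(a)]
\item $s\lambda\le c$ and $\hat A$ comes from Algorithm~\ref{alg:lp}, or
\item $s\ell\le cT^{2/3}$ and $\hat A$ comes from Algorithm~\ref{alg:half}.
\end{enumerate}
Then, with high probability,
\begin{equation}\label{pilot}
\|\hat A-A\|_{r,2}\le C\sqrt s\,\lambda,\qquad\|\hat A-A\|_{r,1}\le Cs\lambda .
\end{equation}
\end{theorem}

These are the usual rates of sparse regression without measurement error.

\section{Test Statistics}\label{sec:stat}

To correct the bias in column $j$ of $\hat A$, we look for a vector $m$ of bounded length such that $\Gamma_1m$ is close to $e_j$ in every coordinate. This must hold for the population matrix $\Gamma_1$, because $m$ will be applied to new data. The next algorithm keeps a running imbalance and repeatedly chooses an instrument that reduces it.

\begin{algo}[Balancing]\label{alg:bal}
The inputs are $\hat A$, $L\ge1$ and $j\in[p]$. Divide $I_3$ into as many sub-blocks of length $\lceil1/\lambda\rceil$ as possible, say $N$, with lag-one matrices $\hG_1^{(1)},\dots,\hG_1^{(N)}$. Put $\beta=(1+4K^2/\kappa)^{-2}$ and $S_0=0\in\RR^p$. For $k=1,\dots,N$:
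\begin{enumerate}
\item Let $\psi=\sinh(\beta S_{k-1})$, coordinatewise.
\item If $\psi\ne0$ and $L\lambda\|\psi\|_1\le c_1\|\psi\|_2$, set $m^{(k)}=-(4/\kappa)\,w(\psi/\|\psi\|_2;\hat A,L)$. Otherwise set $m^{(k)}=0$.
\item Set $S_k=S_{k-1}+\hG_1^{(k)}m^{(k)}-e_j$.
\end{enumerate}
Return $\hat m_j=N^{-1}\sum_km^{(k)}$.
\end{algo}

\begin{proposition}\label{prop:bal}
Let $(A,Q,R)\in\Theta(s)$ and $\ell^3\le cT$, and let $L\geq 1$ be nonrandom. Let $\hat A$ be computed from $I_1$ and $I_2$, with $\|\hat A-A\|_{r,1}\le L$ with high probability. Then, with high probability, for all $j$,
\[
\|\hat m_j\|_2\le4/\kappa,\qquad\|\Gamma_1\hat m_j-e_j\|_\infty\le CL\lambda .
\]
\end{proposition}

The proposition makes no claim that $\hat m_j$ is close to a column of $\Gamma_1^{-1}$, and we do not need one. On $I_4$, put $\hat\xi_t=y_{t+1}-\hat Ay_t$ and $z_{t,j}=\hat m_j^\top y_{t-1}$, and define
\begin{equation}\label{debias}
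\tilde A_{ij}=\hat A_{ij}+\frac1n\sum_{t\in I_4}\hat\xi_{t,i}\,z_{t,j}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let $(A,Q,R)\in\Theta(s)$, $\ell^3\le cT$ and $s\ell\le cT^{2/3}$. Use Algorithm~\ref{alg:half}, followed by Algorithm~\ref{alg:bal} with $L=1\vee Cs\lambda$, where $C$ is the constant in \eqref{pilot}. For each $(i,j)$ and $1\le x\le\ell$, with probability at least $1-2e^{-x}-C(pT)^{-10}$,
\[
|\tilde A_{ij}-A_{ij}|\le C\Big\{\sqrt{\frac xT}+\frac{s\ell}T+s^2\Big(\frac\ell T\Big)^{3/2}\Big\}.
\]
\end{theorem}

In the root-$T$ regime the estimator can be studentized. With a bar denoting the average over $t\in I_4$, let
\[
\hat\sigma_{ij}^2=\overline{\hat\xi_{t,i}^2}\cdot\overline{z_{t,j}^2}+2\;\overline{\hat\xi_{t,i}\hat\xi_{t-1,i}}\cdot\overline{z_{t+1,j}z_{t,j}},
\qquad
H_{ij}=\frac{\sqrt n(\tilde A_{ij}-A_{0,ij})}{\hat\sigma_{ij}} .
\]
If the first expression is not positive, take $\hat\sigma_{ij}=1$. Write $H^*_{ij}$ for $H_{ij}$ with $A_{0,ij}$ replaced by the true $A_{ij}$.

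\begin{theorem}\label{thm:normal}
Use Algorithm~\ref{alg:lp}, followed by Algorithm~\ref{alg:bal} with $L=1$. Let $T\to\infty$ with $\ell^3\le cT$. The following hold uniformly over $\Theta(s)$ and $i,j\in[p]$.
\begin{enumerate}[(a)]
\item If $s\ell=o(\sqrt T)$, then $\sup_x|\PP(H^*_{ij}\le x)-\Phi(x)|\to0$, and $c\le\hat\sigma_{ij}\le C$ with high probability.
\item If $s\ell^{3/2}=o(\sqrt T)$, then $\PP(|H^*_{ij}|\ge x)/\{2-2\Phi(x)\}\to1$ uniformly in $0\le x\le3\sqrt\ell$.
\end{enumerate}
\end{theorem}

This procedure consists of polynomially many linear and second-order cone programs. It needs no starting value and never estimates $Q$ or $R$.

\section{Transition Matrix Inference}\label{sec:inf}

\subsection{Global and simultaneous inference}

Let $\mathsf p_{ij}=2-2\Phi(|H_{ij}|)$ and fix $\alpha\in(0,1)$. We use procedures that tolerate arbitrary dependence among these $p$-values. The global test rejects when $\min_{\mathcal S}\mathsf p_{ij}\le\alpha/|\mathcal S|$. The simultaneous test is that of \citet{BY}. With $a=\alpha/(|\mathcal S|\sum_{k\le|\mathcal S|}k^{-1})$, it rejects all $H_{0;ij}$ with $\mathsf p_{ij}\le a\hat k$, where $\hat k$ is the largest $k$ for which at least $k$ of the $p$-values are at most $ak$. Let $\mathcal H_0\subseteq\mathcal S$ index the true hypotheses in \eqref{hyp}.

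\begin{corollary}\label{cor:tests}
Under the conditions of Theorem~\ref{thm:normal}(b), uniformly over $\Theta(s)$ and nonempty $\mathcal S$, the global test has size at most $\alpha+o(1)$, and the simultaneous test has
\[
\mathrm{FDR}\le\{1+o(1)\}\,\alpha|\mathcal H_0|/|\mathcal S| .
\]
With high probability, every $(i,j)\in\mathcal S$ with $|A_{ij}-A_{0,ij}|\ge C\lambda$ is rejected by the simultaneous test, and the global test rejects if there is such a pair.
\end{corollary}

\subsection{Minimax rates and the phase transition}

The next theorem shows that neither the term $s^2T^{-3/2}$ nor the exponent $2/3$ in Theorem~\ref{thm:upper} can be improved. For $\delta>0$, define the minimax testing error
\[
\mathcal E(\delta)=\inf_\phi\Big\{\sup_{\Theta_0(s):\,A_{12}=0}\EE\phi+\sup_{\Theta_0(s):\,|A_{12}|\ge\delta}\EE(1-\phi)\Big\},
\]
where $\phi$ ranges over all tests based on $y_1,\dots,y_T$.

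\begin{theorem}\label{thm:lower}
There are absolute constants $K_0,T_0,c_0>0$ such that the following hold whenever $K\ge K_0$, $T\ge T_0$ and $p\ge T^2\log^3T$.
\begin{enumerate}[(a)]
\item If $2\le s\le5T^{2/3}$, then $\mathcal E(\delta)\ge1/2$ for $\delta=c_0\{T^{-1/2}+s^2/(T^{3/2}\log T)\}$.
\item If $s\ge5T^{2/3}$, then $\mathcal E(c_0)\ge1-o(1)$ as $T\to\infty$, uniformly in $s$ and $p$.
\end{enumerate}
\end{theorem}

Let $\mathcal R(s,p,T)$ be the infimum of the numbers $r$ for which some estimator $\hat a$ satisfies $\PP(|\hat a-A_{12}|\le r)\ge0.95$ throughout $\Theta(s)$. It is the optimal half-length of a confidence interval of fixed length.

\begin{corollary}\label{cor:minimax}
Let $K\ge K_0$, $s\ge2$, $p\ge T^2\log^3T$ and $\ell^3\le cT$. If $s\le cT^{2/3}/\ell$, then
\[
c\Big\{\frac1{\sqrt T}+\frac{s^2}{T^{3/2}\log T}\Big\}\le\mathcal R(s,p,T)\le C\Big\{\frac1{\sqrt T}+\frac{s\ell}T+\frac{s^2\ell^{3/2}}{T^{3/2}}\Big\}.
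\]
If $s\ge5T^{2/3}$, then $c\le\mathcal R(s,p,T)\le1$. The same bounds hold with $\Theta_0(s)$ in place of $\Theta(s)$.
\end{corollary}

The middle term of the upper bound is $\ell^{1/4}$ times the geometric mean of the other two, so the corollary gives \eqref{three}. For $s\ell\le\sqrt T$ the bounds match without logarithmic loss.

The following benchmark shows that the transition is caused by not knowing $R$. It uses the corrected covariance of \citet{LW}.

\begin{proposition}\label{prop:known}
Let Assumptions~\ref{a1} and \ref{a2} hold with $R$ known, and let $s\ell\le cT$ and $\ell^3\le cT$. Then $A_{12}$ can be estimated to within $C(T^{-1/2}+s\ell/T)$ with probability at least $0.95$.
\end{proposition}

Very little uncertainty about $R$ is needed to destroy this guarantee. The proof of Theorem~\ref{thm:lower}(b) uses only two values of $R$, and they differ by a matrix of rank one.

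\section{Discussion}\label{sec:disc}

Root-$T$ inference in model \eqref{model} does not require a model for the error covariances. Under Assumptions~\ref{a1}--\ref{a3}, it is available under the sparsity condition familiar from linear regression. Leaving $R$ unspecified has a cost in denser networks, where an identified and well-conditioned model can contain edges that no test detects.

Assumption~\ref{a3} excludes some matrices allowed by \citet{LKL}, such as $A=0$, so our theorems do not contain theirs. Our global and simultaneous tests are valid but may be conservative. The sample splitting and the tuning constants were chosen to make the proofs transparent, and we have not examined numerical performance.

Three questions remain open. Algorithm~\ref{alg:half} takes exponential time, and we do not know whether the middle rate in \eqref{three} is attainable in polynomial time. Our bounds locate the transition only between $cT^{2/3}/\ell$ and $5T^{2/3}$. Finally, the lower bounds need $p$ slightly larger than $T^2$, and faster rates may be possible for smaller $p$.

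\appendix
\section{Proofs of the Upper Bounds}

\subsection{Preliminaries}

Assumptions~\ref{a1} and \ref{a2} imply $K^{-1}I\preceq P\preceq K^2I$, $\|\Gamma_1\|_2\le K^2$ and $\|\Gamma_0\|_2\le2K^2$. They also imply that the spectral density matrices of $y_t$ and $\xi_t$ have norm at most $C$. The first two lemmas are standard; compare \citet{LW} and \citet{BM}. Constants are chosen so that each exceptional event below has probability at most $Ce^{-20\ell}$. This leaves room for unions over indices and rounds.

\begin{lemma}\label{lem:conc}
Let $X=|I|^{-1}\sum_{t\in I}a_tb_t$, where each of $a_t,b_t$ has the form $u^\top y_{t+h}$ or $u^\top\xi_{t+h}$ with its own fixed unit vector $u$ and lag $h$. Then $X-\EE X$ has the law of $\sum_{k\le2|I|}\mu_k(g_k^2-1)$, where the $g_k$ are independent standard normal and $|\mu_k|\le C/|I|$. For $|\theta|\le c|I|$ and $0<x\le|I|$,
\[
\EE e^{\theta(X-\EE X)}\le e^{C\theta^2/|I|},\qquad\PP\big(|X-\EE X|>C\sqrt{x/|I|}\big)\le2e^{-x}.
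\]
\end{lemma}

\begin{proof}
Write $(a_t)=M_1g$ and $(b_t)=M_2g$ for a standard normal $g\in\RR^{2|I|}$. The bound on the spectral densities gives $\|M_1\|_2,\|M_2\|_2\le C$. Diagonalize the symmetric part of $M_1^\top M_2/|I|$. Then use $\log\EE e^{\mu(g_1^2-1)}\le2\mu^2$ for $|\mu|\le1/4$, and Chernoff's bound.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $k\ge1$ be an integer with $k\ell\le cT$, and put $\|u\|_{(k)}=\|u\|_2+\|u\|_1/\sqrt k$. On a block of length $n$, let $E$ be one of $\hG_0-\Gamma_0$, $\hG_1-\Gamma_1$ and $(\hG_1-\Gamma_1)A^\top$. With high probability,
\[
|u^\top Ew|\le C\sqrt k\,\lambda\,\|u\|_{(k)}\|w\|_{(k)}\quad\text{for all }u,w .
\]
\end{lemma}

\begin{proof}
Take a $1/4$-net of the unit sphere on each support of size $k\wedge p$, with at most $(9p)^k$ points in all. Lemma~\ref{lem:conc} and a union bound give $|u^\top Ew|\le C\sqrt k\lambda$ on pairs of net points, and hence on all pairs of $k$-sparse unit vectors. For a general $u$, sort the coordinates by magnitude and group them $k$ at a time. This writes $u$ as a sum of $k$-sparse vectors whose Euclidean norms sum to at most $\|u\|_{(k)}$. Do the same for $w$.
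\end{proof}

\begin{lemma}\label{lem:indep}
For large $C_0$, the joint law of the data used by separated blocks is within total variation distance $e^{-20\ell}$ of the product of their marginal laws.
\end{lemma}

\begin{proof}
The $\epsilon_t$ are independent and $x_t$ is Markov. By the chain rule and data processing, the Kullback--Leibler divergence from the product is at most $T$ times the mutual information of $x_t$ and $x_{t+h}$, with $h=\lceil C_0\ell\rceil-2$. That information equals
\[
-\tfrac12\log\det\big(I-P^{-1/2}A^hP(A^h)^\top P^{-1/2}\big)\le pK^3(1-1/K)^{2h}.
\]
Now apply Pinsker's inequality.
\end{proof}

For the rest of this appendix we therefore treat separated blocks as independent.

\subsection{Proof of Proposition~\ref{prop:inst}}

Since $L\|v\|_1\ge1$, there is nothing to prove unless $\lambda\le c_1$. Take $k=\lceil c_1^2/\lambda^2\rceil\le2c_1^2/\lambda^2$ and work on the event of Lemma~\ref{lem:sparse} for $I_1$. Let $E=\hG_1(I_1)-\Gamma_1$.

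The hypotheses give $L\|v\|_1\le\sqrt k$, so $\|v\|_{(k)}\le2$. They also give $\|v\|_1\le\sqrt T$, so \eqref{key} applies. The vector $A^\top v$ is feasible in \eqref{inst}, because $\|(A-B)^\top v\|_1\le L\|v\|_1$. Any feasible $w$ equals $A^\top v+h$ with $\|h\|_2\le2$ and $\|h\|_1\le2L\|v\|_1$, so $\|h\|_{(k)}\le4$. Consequently
\[
|v^\top Ew|\le|v^\top EA^\top v|+|v^\top Eh|\le Cc_1\le\kappa/4
\]
when $c_1$ is small. For the maximizer $w$,
\[
v^\top\Gamma_1w\ge v^\top\hG_1w-\kappa/4\ge v^\top\hG_1A^\top v-\kappa/4\ge v^\top\Gamma_1A^\top v-\kappa/2\ge\kappa/2 .
\]
This proves the proposition.\qed

\subsection{Proof of Theorem~\ref{thm:est}}

On any block $I$, write $\Xi=\hG_2-A\hG_1=|I|^{-1}\sum_t\xi_ty_{t-1}^\top$. This matrix has mean zero.

\paragraph{Part (a).}
By Lemma~\ref{lem:conc}, for large $C_1$ the max norms of $\Xi$, $\Xi A^\top$ and $(\hG_1-\Gamma_1)A^\top$ on $I_2$ are all at most $C_1\lambda$ with high probability. On this event we show by induction that $\|B^{(k)}-A\|_{r,1}\le L_k$. For $k=0$ this follows from $\|A\|_{r,1}\le\sqrt p$.

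Assume it for $k$. Then $\|\Xi B^{(k)\top}\|_{\max}\le C_1\lambda(1+L_k)\le2C_1L_k\lambda$, so $A$ is feasible. Let $v^\top$ be a row of $B^{(k+1)}-A$. By minimality, the $\ell_1$ mass of $v$ off the support of the true row is at most its mass on that support. Thus $\|v\|_1\le2\sqrt s\|v\|_2$, and \eqref{key} applies since $4s\le T$. Subtracting the constraints for the two feasible matrices gives
\[
\|v^\top\hG_1\|_\infty\le2C_1\lambda,\qquad\|v^\top\hG_1B^{(k)\top}\|_\infty\le4C_1L_k\lambda .
\]
With the induction hypothesis these imply $\|v^\top\hG_1A^\top\|_\infty\le6C_1L_k\lambda$. Hence
\begin{equation}\label{contract}
\frac{\kappa\|v\|_1^2}{4s}\le\kappa\|v\|_2^2\le v^\top\Gamma_1A^\top v\le6C_1L_k\lambda\|v\|_1+C_1\lambda\|v\|_1^2 .
\end{equation}
If $96C_1s\lambda\le\kappa$, we obtain $\|v\|_1\le48C_1s\lambda L_k/\kappa\le L_k/2\le L_{k+1}$, which completes the induction. In the last iteration $L_k\le2$, so $\|v\|_1\le Cs\lambda$. Then \eqref{contract} gives $\|v\|_2^2\le Cs\lambda^2$.

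\paragraph{Part (b).}
The hypotheses imply $s\ell^2\le cT$, so $s\ell\le c|I|$ on every sub-block. They also imply
\[
L\lambda\sqrt{2s}\le C\sqrt s\,\lambda+C(s\ell)^{3/2}/T\le c_1 .
\]
Thus Proposition~\ref{prop:inst} applies to every $v\in\mathcal V$. Condition on $I_1$, on whose data we assume the event of that proposition, and on the earlier rounds. The set $\mathcal B$ and all instruments $w(v;B',L)$ are then fixed.

\smallskip
\noindent\emph{Claim.} If at most $N$ rows of $B-A$ have $\ell_1$ norm above $L$, then, except with probability $Ce^{-20\ell}$, the round finds a matrix $M$, and at most $N/2$ rows of $M-A$ have $\ell_2$ norm above $8\tau/\kappa$.
\smallskip

We first show that $A$ is an admissible choice of $M$. Put $N'=\lfloor N/4\rfloor+1$. If $A$ is not admissible, there are $B'\in\mathcal B$, a set $\mathcal J$ of $N'$ rows, vectors $v_i\in\mathcal V$ and signs $\varsigma_i$ for which the vectors
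\[
\zeta_t=\sum_{i\in\mathcal J}\varsigma_i\,\{w(v_i;B',L)^\top y_{t-1}\}\,e_i
\]
satisfy
\begin{equation}\label{viol}
\sum_{t\in I}\xi_t^\top\zeta_t>|I|N'\tau,\qquad\sum_{t\in I}\|\zeta_t\|_2^2\le3K^2|I|N' .
\end{equation}
Since $|\mathcal B|\le(1+p|\mathcal N|)^N$ and $N\le4N'$, there are at most $e^{CN's\ell}$ such choices. Fix one. On the event \eqref{viol}, one of the sums $\sum\eta_t^\top\zeta_t$, $\sum\epsilon_{t+1}^\top\zeta_t$ and $-\sum(A\epsilon_t)^\top\zeta_t$ exceeds $|I|N'\tau/3$. In each sum, the Gaussian vector in the $t$th term is independent of $\zeta_t$ and of the earlier terms and $\zeta$'s, jointly, and its covariance is at most $KI$. So each sum $X$ satisfies
\[
\EE\exp\Big(\theta X-\tfrac12K\theta^2\sum_t\|\zeta_t\|_2^2\Big)\le1\quad\text{for all }\theta .
\]
Optimizing over $\theta$ bounds the probability of \eqref{viol} by $3\exp\{-|I|N'\tau^2/(54K^3)\}$. As $|I|\tau^2=C_2^2s\ell$, a large $C_2$ makes the union bound at most $Ce^{-20\ell}$.

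Next we show that any admissible $M$ is accurate. Form $B^*\in\mathcal B$ by replacing each row of $B$ whose $\ell_1$ error exceeds $L$ with the point of $\mathcal N$ nearest to the true row. Then $\|B^*-A\|_{r,1}\le L$. Put $w_v=w(v;B^*,L)$. By Proposition~\ref{prop:inst}, Lemma~\ref{lem:conc} and $s\ell\le c|I|$, except with probability $Ce^{-20\ell}$,
\[
v^\top\hG_1w_v\ge\kappa/3,\qquad w_v^\top\hG_0w_v\le3K^2\qquad\text{for all }v\in\mathcal V,
\]
and $\|\hG_1\|_2\le p\|\hG_1\|_{\max}\le Cp$. The matrix $B^*$ rejects at most $N/4$ rows of $A$ and at most $N/4$ rows of $M$. For any other index, the corresponding row $u^\top$ of $M-A$ is $2s$-sparse and satisfies $|u^\top\hG_1w_v|\le2\tau$ for all $v\in\mathcal V$. If $u\ne0$, choose $v$ nearest to $u/\|u\|_2$. Then
\[
2\tau\ge\|u\|_2(\kappa/3-C/T)\ge\kappa\|u\|_2/4 ,
\]
which proves the claim.

A $2s$-sparse row with $\ell_2$ norm at most $8\tau/\kappa$ has $\ell_1$ norm at most $L$. So the hypothesis of the claim, which is trivial for $N=p$, passes from each round to the next. The last round has $N=0$ and $\tau\le C\sqrt s\lambda$, and \eqref{pilot} follows.\qed

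\subsection{Proof of Proposition~\ref{prop:bal}}

Condition on $I_1$ and $I_2$, assuming the event of Proposition~\ref{prop:inst} and $\|\hat A-A\|_{r,1}\le L$. Since $\ell^3\le cT$, the gaps are no longer than the sub-blocks, so $N\ge cT\lambda=c\ell/\lambda$. The bound on $\|\hat m_j\|_2$ is immediate. Write
\[
S_k-S_{k-1}=d_k+\zeta_k,\qquad d_k=\Gamma_1m^{(k)}-e_j,\qquad\zeta_k=(\hG_1^{(k)}-\Gamma_1)m^{(k)} .
\]
The choice of $\beta$ gives $\beta\|d_k\|_2^2\le1$. Let $\EE_{k-1}$ denote expectation given the earlier sub-blocks. By Lemma~\ref{lem:conc}, for each coordinate $i$,
\begin{equation}\label{mgf}
\EE_{k-1}e^{\pm\beta\zeta_{k,i}}\le e^{C\lambda}.
\end{equation}

In the first case of Step 2, Proposition~\ref{prop:inst} gives $\psi^\top d_k\le-2\|\psi\|_2+\|\psi\|_2$. In the second case, $\psi^\top d_k\le\|\psi\|_2\le L\lambda\|\psi\|_1/c_1$. In both cases,
\begin{equation}\label{drift}
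\psi^\top d_k+\|\psi\|_2\le2L\lambda\|\psi\|_1/c_1 .
\end{equation}
Let $\Psi_k=\sum_i\cosh(\beta S_{k,i})$, so that $\|\psi\|_1\le\Psi_{k-1}$. We use $\cosh a\le1+|\sinh a|$ and
\[
\cosh(a+x)\le\cosh a+x\sinh a+x^2\cosh a,\qquad|x|\le1 .
\]
Together with \eqref{mgf} and \eqref{drift}, these give
\begin{align*}
\EE_{k-1}\Psi_k&\le e^{C\lambda}\sum_i\cosh(\beta S_{k-1,i}+\beta d_{k,i})\\
&\le e^{C\lambda}\big\{\Psi_{k-1}+\beta\psi^\top d_k+\beta^2\|d_k\|_2^2(1+\|\psi\|_2)\big\}
\le e^{CL\lambda}(\Psi_{k-1}+1).
\end{align*}
Hence $\EE\Psi_N\le e^{CL\lambda N}(p+N)$. By Markov's inequality, $\|S_N\|_\infty\le C(L\lambda N+\ell)$ except with probability $Ce^{-20\ell}$. Likewise \eqref{mgf} gives $\|\sum_k\zeta_k\|_\infty\le C(\lambda N+\ell)$ with the same exception. Finally,
\[
\Gamma_1\hat m_j-e_j=N^{-1}\Big(S_N-\sum_k\zeta_k\Big),
\]
and $\ell/N\le C\lambda$. A union bound over $j$ completes the proof.\qed

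\subsection{Proofs of Theorems~\ref{thm:upper} and \ref{thm:normal}}

Condition on the first three blocks, assuming \eqref{pilot} and the conclusion of Proposition~\ref{prop:bal}. Let $v^\top$ be row $i$ of $A-\hat A$. With sample matrices computed on $I_4$,
\begin{equation}\label{decomp}
\tilde A_{ij}-A_{ij}=e_i^\top\Xi\hat m_j+v^\top(\hG_1\hat m_j-e_j).
\end{equation}
Lemma~\ref{lem:conc} gives $\|(\hG_1-\Gamma_1)\hat m_j\|_\infty\le C\lambda$ for all $j$ with high probability. The second term in \eqref{decomp} is then at most $CLs\lambda^2$ in absolute value. Lemma~\ref{lem:conc} bounds the first by $C\sqrt{x/T}$ with probability at least $1-2e^{-x}$. Taking $L=1\vee Cs\lambda$ proves Theorem~\ref{thm:upper}.

In Theorem~\ref{thm:normal} we have $s\lambda\to0$, so $L=1$ is allowed. Let $\gamma_\xi$ and $\gamma_z$ be the autocovariance functions of $\xi_{t,i}$ and $z_{t,j}$. The variable $\xi_{t,i}$ is uncorrelated with $z_{t',j}$ for $t'\le t$, and with $\xi_{t',i}$ for $t'\le t-2$. The Gaussian fourth moment formula therefore gives
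\[
\sigma^2:=n\Var(e_i^\top\Xi\hat m_j)=\gamma_\xi(0)\gamma_z(0)+2(1-1/n)\gamma_\xi(1)\gamma_z(1).
\]
Here $\gamma_\xi(0)=Q_{ii}+R_{ii}+(ARA^\top)_{ii}$ and $\gamma_\xi(1)=-(AR)_{ii}$. By Cauchy--Schwarz, $\gamma_\xi(0)-2|\gamma_\xi(1)|\ge Q_{ii}$. Also $K^2\|\hat m_j\|_2\ge e_j^\top\Gamma_1\hat m_j\ge1/2$. Thus $\sigma^2\ge Q_{ii}\gamma_z(0)\ge c$, and clearly $\sigma^2\le C$. Since $\hat\xi_{t,i}=\xi_{t,i}+v^\top y_t$, Lemma~\ref{lem:conc} gives $|\hat\sigma_{ij}^2-\sigma^2|\le C(\lambda+\|v\|_2)$ with high probability. With $U=\sqrt n\,e_i^\top\Xi\hat m_j/\sigma$, it follows that, with high probability,
\begin{equation}\label{approx}
H_{ij}^*=(U+\delta_1)(1+\delta_2),\qquad|\delta_1|\le Cs\ell/\sqrt T,\quad|\delta_2|\le C\sqrt s\,\lambda .
\end{equation}

By Lemma~\ref{lem:conc}, $U$ has the law of $\sum\mu_k(g_k^2-1)$ with $2\sum\mu_k^2=1$ and $|\mu_k|\le C/\sqrt T$. Its $r$th cumulant is $2^{r-1}(r-1)!\sum\mu_k^r$. For $r\ge3$ this is at most $r!/\Lambda^{r-2}$ in absolute value, where $\Lambda=c\sqrt T$. We use the following consequence of \citet[Lemma 2.3]{SS}: if a variable $U$ with mean zero and variance one obeys these cumulant bounds and $\Lambda$ is large, then
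\[
\frac{\PP(\pm U\ge x)}{1-\Phi(x)}=1+O\Big(\frac{1+x^3}\Lambda\Big),\qquad0\le x\le\Lambda^{1/3},
\]
with an absolute implied constant. In particular $U$ is asymptotically standard normal, and \eqref{approx} proves (a).

Under (b) we have $\ell^{3/2}=o(\sqrt T)$, so the ratio tends to one uniformly for $x\le4\sqrt\ell$. For $x\le3\sqrt\ell$, the errors in \eqref{approx} move the threshold $x$ by at most $Cs\ell/\sqrt T=o(\ell^{-1/2})$. This changes the normal tail by a factor $1+o(1)$. The exceptional events have probability $O(e^{-10\ell})$, which is negligible next to $1-\Phi(3\sqrt\ell)\ge ce^{-5\ell}$. This proves (b).\qed

\subsection{Proof of Corollary~\ref{cor:tests}}

For large $T$, every level $u\in[a,\alpha]$ corresponds to a threshold below $3\sqrt\ell$. By Theorem~\ref{thm:normal}(b), each null $p$-value satisfies $\PP(\mathsf p_{ij}\le u)=\{1+o(1)\}u$ uniformly over these levels. A union bound gives the size of the global test.

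A null hypothesis contributes at most $f(\mathsf p_{ij})$ to the false discovery proportion, where $f(u)=\mathbf 1\{u\le a|\mathcal S|\}/\lceil u/a\rceil$. The function $f$ is a nonnegative combination of the indicators $\mathbf 1\{u\le ak\}$, $1\le k\le|\mathcal S|$. So
\[
\EE f(\mathsf p_{ij})=\{1+o(1)\}\int_0^1f(u)\,du=\{1+o(1)\}\,\alpha/|\mathcal S| .
\]
Summing over $\mathcal H_0$ bounds the FDR. Finally, Lemma~\ref{lem:conc} and \eqref{approx} give $\max_{ij}|H_{ij}^*|\le C\sqrt\ell$ with high probability. A departure from the null of at least a large multiple of $\lambda$ then forces $|H_{ij}|>3\sqrt\ell$, and hence $\mathsf p_{ij}\le a$.\qed

\subsection{Proof of Proposition~\ref{prop:known}}

On each block put $\hat P=\hG_0-R$. On $I_2$, minimize the $\ell_1$ norm of each row of $\hat A$ subject to $\|\hG_1-\hat A\hat P\|_{\max}\le C\lambda$. With high probability $A$ is feasible. A row error $v$ then satisfies $\|v\|_1\le2\sqrt s\|v\|_2$ and $v^\top\hat Pv\le C\lambda\|v\|_1$. Lemma~\ref{lem:sparse} with $k=4s$ gives $v^\top\hat Pv\ge\|v\|_2^2/(2K)$. Hence $\|v\|_1\le Cs\lambda$.

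Run Algorithm~\ref{alg:bal} with $j=2$ and $L=1$, with $\hat P$ in place of $\hG_1$, and with the instrument $w(v)=v$. Since $v^\top Pv\ge\kappa/2$ for unit $v$ and $\|P\|_2\le K^2$, the proof of Proposition~\ref{prop:bal} applies unchanged. It gives $\|\hat m\|_2\le C$ and $\|P\hat m-e_2\|_\infty\le C\lambda$. On $I_4$, the estimator $\hat A_{12}+e_1^\top(\hG_1-\hat A\hat P)\hat m$ has error
\[
e_1^\top(\hG_1-A\hat P)\hat m+e_1^\top(A-\hat A)(\hat P\hat m-e_2).
\]
The first term is centered. By Lemma~\ref{lem:conc}, the two terms are at most $CT^{-1/2}$ and $Cs\lambda^2$ with probability at least $0.95$.\qed

\section{Proofs of the Lower Bounds}

Constants in this appendix are absolute, $T$ is large, and $\rho=1/100$. We use the following Gaussian integral. If $f_E$ is the density of $N(0,I+E)$ and $\|E\|_2,\|E'\|_2<1$, then
\begin{equation}\label{gauss}
\int f_Ef_{E'}/f_0=\det(I-EE')^{-1/2}.
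\end{equation}
It follows from the identity $(I+E)\{(I+E)^{-1}+(I+E')^{-1}-I\}(I+E')=I-EE'$.

\subsection{Reduction to independent observations}

Let $G,B,\Sigma$ be $q\times q$ matrices with $\|G\|_2,\|B\|_2\le5$ and $I\preceq\Sigma\preceq2I$. With independent Gaussian noise terms, define
\begin{align*}
Z&\sim N(0,I),& X&=\rho GZ+N(0,\Sigma-\rho^2GG^\top),\\
W&=X+N(0,2I-\Sigma),& Y&=\rho BX+N(0,I-\rho^2B\Sigma B^\top).
\end{align*}
Let $\mathsf M(G,B,\Sigma)$ be the law of $(Z,W,Y)$. The variances of $Z,W,Y$ are $I,2I,I$, and
\begin{equation}\label{cross}
\Cov(W,Z)=\rho G,\qquad\Cov(Y,W)=\rho B\Sigma,\qquad\Cov(Y,Z)=\rho^2BG .
\end{equation}

\begin{lemma}\label{lem:embed}
Let $d=\lceil3\log T\rceil+3$, $2\le q\le T^3$ and $dq\le p$. To each $(G,B,\Sigma)$ one can associate a model \eqref{model} with the following properties.
\begin{enumerate}[(i)]
\item $A_{12}=\rho B_{12}$, and $R$ depends only on $\Sigma$.
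\item If $G$ and $B$ have $s$-sparse rows and inverses of norm at most $C$, then the model lies in $\Theta_0(s)$ for all $K\ge K_0(C)$.
\item The law of $y_1,\dots,y_T$ is within total variation distance $1/T$ of the image of $\mathsf M(G,B,\Sigma)^{\otimes2T}$ under a Markov kernel that does not depend on $(G,B,\Sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Arrange $dq$ coordinates in layers $x^{(1)},\dots,x^{(d)}\in\RR^q$, indexed cyclically. Let
\[
x^{(l+1)}_{t+1}=\rho G_lx^{(l)}_t+\eta_t^{(l+1)},\qquad G_1=G,\quad G_2=B,\quad G_l=I\ \ (3\le l\le d).
\]
Innovations are independent across layers. Their covariance is $\Sigma-\rho^2GG^\top$ in layer 2, $I-\rho^2B\Sigma B^\top$ in layer 3, and $(1-\rho^2)I$ elsewhere. The measurement error covariance is $2I-\Sigma$ in layer 2 and zero elsewhere. The remaining $p-dq$ coordinates are independent scalar autoregressions with coefficient $\rho$ and unit variance, observed without error.

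After a fixed relabeling of coordinates, (i) holds. The singular values of $A$ are those of $\rho G$, $\rho B$ and $\rho I$, while $I/2\preceq Q\preceq2I$ and $0\preceq R\preceq I$. This gives (ii).

The stationary variance is $\diag(I,\Sigma,I,\dots,I)$. So each triple $O_t=(y_t^{(1)},y_{t+1}^{(2)},y_{t+2}^{(3)})$ has law $\mathsf M(G,B,\Sigma)$. The layers split into $d$ independent Markov chains, according to the value of $l-t$ modulo $d$. Along one chain, $O_t$ and $O_{t+d}$ are joined by $d-2$ steps of $x\mapsto\rho x+N(0,(1-\rho^2)I)$. The endpoints of these steps are observed without error. Given all the triples, the intermediate observations are therefore Gaussian bridges whose law does not involve $(G,B,\Sigma)$. Hence $y_1,\dots,y_T$ is the image, under a fixed kernel, of the $2T$ triples with $2-d\le t\le2T+1-d$.

As in Lemma~\ref{lem:indep}, the divergence of the joint law of these triples from the product law is at most
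\[
-Tq\log(1-\rho^{2(d-2)})\le2T^{-2}.
\]
Pinsker's inequality gives (iii).
\end{proof}

\subsection{A strong instrument that cannot be found}

Let $16\sqrt T\le s\le\lceil5T^{2/3}\rceil$. Choose a power of two $r\in[4T/s,8T/s)$, so that $2\le r\le\sqrt T/2$, and put $k=r^2$. Take $q=k+2+q_0$ with $q_0=\lceil T^2\log T\rceil$. Then $dq\le p$ for large $T$. The coordinates of $\RR^q$ consist of a \emph{core}, formed by $\{1,2\}$ and a grid $\mathcal G=[r]\times[r]$, and a \emph{pool} of size $q_0$. Let
\[
u=r^{-1}\mathbf 1_{\mathcal G},\qquad v=e_1+e_2+u,\qquad\|v\|_2^2=3 .
\]
We regard these as vectors on the core or in $\RR^q$, as convenient.

Let $F$ be a square matrix on the core whose first column is zero and whose other columns form an orthonormal basis of $v^\perp$. For this basis take the $k-1$ nonconstant Haar vectors on $\mathcal G$ and two vectors in the span of $e_1,e_2,u$. Each row of $F$ then has at most $\log_2k+2$ nonzero entries. The matrix
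\[
G_0=\diag(F,I_{q_0})
\]
is singular, with $v^\top G_0=0$.

\begin{lemma}\label{lem:hide}
There is a distribution $\Pi$ on matrices $G$ with $s$-sparse rows, $\|G\|_2\le5$ and $\|G^{-1}\|_2\le C$, such that
\[
\Big\|\int\mathsf M(G,B,\Sigma)^{\otimes2T}\,\Pi(dG)-\mathsf M(G_0,B,\Sigma)^{\otimes2T}\Big\|_{\rm TV}=o(1)
\]
uniformly in $s$, $B$ and $\Sigma$.
\end{lemma}

\begin{proof}
\emph{Construction.} Choose a uniformly random subset $\mathcal A$ of the pool with $|\mathcal A|=T$. For $a\in\mathcal A$ choose independent uniformly random functions $f_a:[r]\to[r]$. Let $\Delta$ be the core-by-pool matrix whose column $\Delta_a$ is $T^{-1/2}$ times the indicator of the graph of $f_a$ if $a\in\mathcal A$, and is zero otherwise. With $h=T^{-1/2}\mathbf 1_{\mathcal A}$, set
\[
G=\begin{pmatrix}F&\Delta\\he_1^\top&I\end{pmatrix}.
\]
Each graph has $r$ points, so $v^\top\Delta=h^\top$.

Let $N(f,f')$ be the number of arguments at which $f$ and $f'$ agree. Let $\Omega$ be the event that every row of $\Delta$ has at most $2T/r$ nonzero entries and that
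\begin{equation}\label{good}
\sum_{b\in\mathcal A}\{1+N(f_a,f_b)\}^2\le10T\qquad\text{for all }a\in\mathcal A .
\end{equation}
The count in a row of $\mathcal G$ is binomial with mean $T/r\ge2\sqrt T$, so the first requirement fails with probability $o(1)$ by Chernoff's bound. In \eqref{good}, the term $b=a$ is $(1+r)^2\le T$. Given $f_a$, the other $N(f_a,f_b)$ are independent $\mathrm{Bin}(r,1/r)$ variables. The corresponding summands have mean at most 5 and bounded fourth moments. By Markov's inequality for the fourth central moment, \eqref{good} fails for a given $a$ with probability $O(T^{-2})$. Hence $\PP(\Omega)\to1$. Let $\Pi$ be the law of $G$ given $\Omega$.

\emph{Sparsity and conditioning.} On $\Omega$, a row of $G$ has at most $s/2+\log_2k+2\le s$ nonzero entries. The product of the largest row sum and the largest column sum of $\Delta$ is at most 2. So $\|\Delta\|_2\le\sqrt2$ and $\|G\|_2\le5$. Moreover,
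\[
G=\begin{pmatrix}I&\Delta\\0&I\end{pmatrix}\begin{pmatrix}F-\Delta he_1^\top&0\\0&I\end{pmatrix}\begin{pmatrix}I&0\\he_1^\top&I\end{pmatrix}.
\]
The first column of $F-\Delta he_1^\top$ has norm at most $\sqrt2$ and has inner product $-1$ with $v$. The other columns are an orthonormal basis of $v^\perp$. All three factors thus have bounded inverses.

\emph{Indistinguishability.} Let $X^0=\rho GZ+N(0,I-\rho^2GG^\top)$. We can generate $X$ by adding $N(0,\Sigma-I)$ noise to $X^0$, and then generate $W$ and $Y$, without knowing $G$. It is therefore enough to prove the assertion for $2T$ copies of $(Z,X^0)$.

Let $U$ be the core part of $(Z,X^0)$, and let $V_a=(Z_a,X^0_a)$ for $a$ in the pool. The law of $U$ and the joint law of the $V_a$ are the same under $G$ as under $G_0$. In particular the $V_a$ are i.i.d. Write $\Sigma_U$ and $\Sigma_V$ for the variances of $U$ and $V_a$. Under $G_0$, $U$ is independent of the pool. Under $G$,
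\[
\Cov(U,V_a)=C_a=\rho\begin{pmatrix}0&h_ae_1\\\Delta_a&0\end{pmatrix}.
\]
Put $D_a=\Sigma_U^{-1/2}C_a\Sigma_V^{-1/2}$, and let $D$ be the matrix formed by placing the $D_a$ side by side. Then $\|D\|_2\le1/2$ on $\Omega$.

Let primes denote a second configuration. Because $Fe_1=0$, the matrix $\Sigma_U^{-1}$ fixes $(e_1,0)$. Its lower right block is
\[
(I-\rho^2FF^\top)^{-1}=(1-\rho^2)^{-1}(I-\rho^2vv^\top/3).
\]
For $a\in\mathcal A$ and $b\in\mathcal A'$ we therefore have
\[
C_a^\top\Sigma_U^{-1}C'_b=\frac{\rho^2}T\diag\Big(\frac{N(f_a,f'_b)-\rho^2/3}{1-\rho^2},\,1\Big),
\]
and so
\begin{equation}\label{inner}
\|D_a^\top D_b'\|_F\le\{1+N(f_a,f_b')\}/T .
\end{equation}
This also holds when the two configurations coincide.

Let both configurations lie in $\Omega$, and put $\mathcal O=\mathcal A\cap\mathcal A'$. Then $DD'^\top=\sum_{a\in\mathcal O}D_aD_a'^\top$. By \eqref{inner}, \eqref{good} and Cauchy--Schwarz,
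\begin{align*}
\tr(DD'^\top)&\le\frac{\sqrt2}T\sum_{a\in\mathcal O}\{1+N(f_a,f'_a)\},\\
\|DD'^\top\|_F^2&\le\sum_{a,b\in\mathcal O}\|D_a^\top D_b\|_F\,\|D_a'^\top D_b'\|_F\le\frac{10|\mathcal O|}T .
\end{align*}
The power series of the logarithm gives $-\log\det(I-M)\le\tr M+\|M\|_F^2$ when $\|M\|_2\le1/2$. By \eqref{gauss}, the expectation under $G_0$ of the product of the two likelihood ratios, for $2T$ copies, is
\[
\det(I-DD'^\top)^{-2T}\le\prod_{a\in\mathcal O}\exp\{23+3N(f_a,f_a')\}.
\]
Average the right side over two independent unconditioned configurations. Given $\mathcal A$ and $\mathcal A'$, the factors are independent, with means at most $C_*=\exp(23+e^3)$. Any $j$ specified pool coordinates all lie in $\mathcal A'$ with probability at most $(T/q_0)^j$, so $\EE C_*^{|\mathcal O|}\le(1+C_*T/q_0)^T$. The chi-squared divergence of the $\Pi$-mixture from the law under $G_0$ thus satisfies
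\[
1+\chi^2\le\PP(\Omega)^{-2}\exp(C_*T^2/q_0)\to1 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We exhibit two priors on $\Theta_0(s)$, with $A_{12}=0$ under one and $|A_{12}|\ge\delta$ under the other. Then $\mathcal E(\delta)$ is at least one minus the total variation distance between the two laws of the data.

\paragraph{An exact equivalence.}
Keep the notation of the previous subsection. Let $B_0=I-(e_2+u)e_1^\top$, so that $B_0v=e_1$, and define
\[
B(b)=B_0+e_1b^\top=B_0(I+vb^\top).
\]
If $\|b\|_2\le1/4$, both $B(b)$ and its inverse have norm at most 5. All rows except the first have at most two nonzero entries.

Let $b$ be supported on $\mathcal G$ with $\|b\|_2\le1/12$, and let $0<\vartheta\le1/12$. Then $\|b-\vartheta v\|_2\le1/4$. Put
\[
\theta=\vartheta/(1+b^\top v)\le1/6,\qquad\Sigma(b)=(I-\theta vv^\top)^{-1}.
\]
We have $I\preceq\Sigma(b)\preceq2I$ and $B(b-\vartheta v)=B(b)(I-\theta vv^\top)$. Since $v^\top G_0=0$, \eqref{cross} shows that
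\begin{equation}\label{equiv}
\mathsf M\big(G_0,B(b-\vartheta v),\Sigma(b)\big)=\mathsf M\big(G_0,B(b),I\big).
\end{equation}
The $(1,2)$ entries of $B(b-\vartheta v)$ and $B(b)$ are $-\vartheta$ and $0$.

\paragraph{The case $k+2\le s$, and part (b).}
Take $b=0$ and $\vartheta=1/12$. Both matrices $B$ in \eqref{equiv} then have $s$-sparse rows. On each side, replace $G_0$ by $G\sim\Pi$ and apply Lemma~\ref{lem:embed}. This gives two priors on $\Theta_0(s)$, with $A_{12}=-\rho/12$ and $A_{12}=0$. By Lemmas~\ref{lem:embed} and \ref{lem:hide} and \eqref{equiv}, the laws of the data are at distance $o(1)$. So $\mathcal E(\rho/12)\ge1-o(1)$.

For $s=\lceil5T^{2/3}\rceil$ we have $k<2.56\,T^{2/3}$, so $k+2\le s$. Since $\Theta_0(s)$ increases with $s$, part (b) follows.

\paragraph{The case $k+2>s$.}
Put
\[
\gamma=\frac1{6\sqrt T},\qquad J=\lceil3\log_2T\rceil,\qquad\mu=\frac{s\gamma}{8kJ}\le\frac\gamma4,\qquad\vartheta=\mu r .
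\]
Every $b\in[-\gamma,\gamma]^{\mathcal G}$ has $\|b\|_2\le\gamma r\le1/12$. Also
\[
\frac1{12}\ge\vartheta=\frac{s\gamma}{8rJ}\ge\frac{c\,s^2}{T^{3/2}\log T}.
\]

Bernstein's inequality states that a polynomial $f$ of degree at most $J$ satisfies $|f'(x)|\le J(\gamma^2-x^2)^{-1/2}\sup_{[-\gamma,\gamma]}|f|$ for $|x|<\gamma$. On these polynomials, the functional $f\mapsto f(0)-f(\mu)$ therefore has norm at most $2J\mu/\gamma=s/(4k)$. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $\nu_+-\nu_-$ on $[-\gamma,\gamma]$ of total variation at most $s/(4k)$. Taking $f=1$ shows that $\nu_+$ and $\nu_-$ have a common mass $\omega\le s/(8k)$. The probability measures
\[
\pi_0=\frac{\delta_0+\nu_-}{1+\omega},\qquad\pi_1=\frac{\delta_\mu+\nu_+}{1+\omega},
\]
where $\delta_x$ is the point mass at $x$, have the same first $J$ moments.

Draw $G\sim\Pi$, and independently draw $b$ supported on $\mathcal G$. Under the null prior, take $b\sim\pi_0^{\otimes k}$ and use $(G,B(b),I)$. Under the alternative prior, take $b\sim\pi_1^{\otimes k}$ and use $(G,B(b-\vartheta v),\Sigma(b))$. On $\mathcal G$ the first row of $B$ has entries $b_a$ and $b_a-\mu$, respectively. In both cases the number of nonzero entries there is stochastically dominated by $\mathrm{Bin}(k,s/(8k))$. So $B$ has $s$-sparse rows with probability $1-o(1)$, and conditioning on this event changes each prior by $o(1)$.

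By Lemmas~\ref{lem:embed} and \ref{lem:hide} and \eqref{equiv}, it remains to compare the mixtures of $\mathsf M(G_0,B(b),I)^{\otimes2T}$ under $\pi_0^{\otimes k}$ and $\pi_1^{\otimes k}$. We change the law of one coordinate $b_a$ at a time, and condition on the others. By \eqref{cross}, the variance of $(Z,W,Y)$ is then $V+b_aE$, where $V\succeq I/2$ and $E$ has rank at most two and norm at most $1/2$. Put $\tilde E=V^{-1/2}EV^{-1/2}$. By \eqref{gauss}, the likelihood ratios at $b_a=x$ and $b_a=x'$, relative to $b_a=0$, have inner product
\[
\det(I-xx'\tilde E^2)^{-T}=\sum_{j\ge0}\alpha_j(xx')^j .
\]
Here $\alpha_j$ is nonnegative and at most the $j$th Taylor coefficient of $(1-z)^{-2T}$. The squared $L^2$ distance between the two mixed likelihood ratios is thus
\[
\sum_{j>J}\alpha_j\Big\{\int x^j\,d(\pi_0-\pi_1)\Big\}^2\le4\cdot4^{-J}(1-4\gamma^2)^{-2T}\le C4^{-J}.
\]
Summing over the $k$ coordinates bounds the total variation distance by $Ck2^{-J}=o(1)$. Hence $\mathcal E(\rho\vartheta)\ge1-o(1)$.

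\paragraph{The parametric term, and part (a).}
For any $s\ge2$, apply Lemma~\ref{lem:embed} with $q=2$, $G=\Sigma=I$, and $B=I$ or $B=I+\gamma e_1e_2^\top$. As above, the chi-squared divergence between the $2T$-fold products is at most $(1-\gamma^2)^{-2T}-1\le1/4$. So $\mathcal E(\rho\gamma)\ge1/2$.

If $s<16\sqrt T$, then $s^2T^{-3/2}\le256\,T^{-1/2}$, and this bound proves (a). If $16\sqrt T\le s\le5T^{2/3}$, the two cases above give $\mathcal E\{cs^2/(T^{3/2}\log T)\}\ge1/2$. In the first case this uses $s^2T^{-3/2}\le25\,T^{-1/6}$. Since $\mathcal E$ is nonincreasing, taking the larger of the two separations proves (a).\qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

The upper bounds follow from Theorem~\ref{thm:upper} with $x=5$, and from $|A_{12}|\le1$. For the lower bounds, suppose that an estimator $\hat a$ has error at most $r<\delta/2$ with probability at least $0.95$ throughout $\Theta_0(s)$. The test that rejects when $|\hat a|>r$ then shows that $\mathcal E(\delta)\le0.1$. For the values of $\delta$ in Theorem~\ref{thm:lower} this is impossible.\qed

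\begin{thebibliography}{99}

\bibitem[Adamek et~al.(2023)]{ASW}
\textsc{Adamek, R., Smeekes, S.} and \textsc{Wilms, I.} (2023). Lasso inference for high-dimensional time series. \textit{Journal of Econometrics} \textbf{235} 1114--1143.

\bibitem[Basu and Michailidis(2015)]{BM}
\textsc{Basu, S.} and \textsc{Michailidis, G.} (2015). Regularized estimation in sparse high-dimensional time series models. \textit{Annals of Statistics} \textbf{43} 1535--1567.

\bibitem[Belloni et~al.(2022)]{BHN}
\textsc{Belloni, A., Hansen, C.} and \textsc{Newey, W.} (2022). High-dimensional linear models with many endogenous variables. \textit{Journal of Econometrics} \textbf{228} 4--26.

\bibitem[Benjamini and Yekutieli(2001)]{BY}
\textsc{Benjamini, Y.} and \textsc{Yekutieli, D.} (2001). The control of the false discovery rate in multiple testing under dependency. \textit{Annals of Statistics} \textbf{29} 1165--1188.

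\bibitem[Birg\'e(2006)]{Birge}
\textsc{Birg\'e, L.} (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \textit{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} \textbf{42} 273--325.

\bibitem[Blackwell(1956)]{Blackwell}
\textsc{Blackwell, D.} (1956). An analog of the minimax theorem for vector payoffs. \textit{Pacific Journal of Mathematics} \textbf{6} 1--8.

\bibitem[Cai and Guo(2017)]{CG}
\textsc{Cai, T.~T.} and \textsc{Guo, Z.} (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \textit{Annals of Statistics} \textbf{45} 615--646.

\bibitem[Cai and Jin(2010)]{CJ}
\textsc{Cai, T.~T.} and \textsc{Jin, J.} (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \textit{Annals of Statistics} \textbf{38} 100--145.

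\bibitem[Cand\`es and Tao(2007)]{CT}
\textsc{Cand\`es, E.} and \textsc{Tao, T.} (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \textit{Annals of Statistics} \textbf{35} 2313--2351.

\bibitem[Dalle and de~Castro(2021)]{DD}
\textsc{Dalle, G.} and \textsc{de Castro, Y.} (2021). Minimax estimation of partially-observed vector autoregressions. arXiv:2106.09327.

\bibitem[Deshpande et~al.(2019)]{DJM}
\textsc{Deshpande, Y., Javanmard, A.} and \textsc{Mehrabi, M.} (2019). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. arXiv:1911.01040.

\bibitem[Gautier and Rose(2011)]{GR}
\textsc{Gautier, E.} and \textsc{Rose, C.} (2011). High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454. Earlier version by E.~Gautier and A.~B.~Tsybakov, arXiv:1812.11330.

\bibitem[Gold et~al.(2020)]{GLT}
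\textsc{Gold, D., Lederer, J.} and \textsc{Tao, J.} (2020). Inference for high-dimensional instrumental variables regression. \textit{Journal of Econometrics} \textbf{217} 79--111.

\bibitem[Han et~al.(2015)]{HLL}
\textsc{Han, F., Lu, H.} and \textsc{Liu, H.} (2015). A direct estimation of high dimensional stationary vector autoregressions. \textit{Journal of Machine Learning Research} \textbf{16} 3115--3150.

\bibitem[Ingster and Suslina(2003)]{IS}
\textsc{Ingster, Yu.~I.} and \textsc{Suslina, I.~A.} (2003). \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Javanmard and Montanari(2014)]{JM}
\textsc{Javanmard, A.} and \textsc{Montanari, A.} (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \textit{Journal of Machine Learning Research} \textbf{15} 2869--2909.

\bibitem[Krampe et~al.(2018)]{KKP}
\textsc{Krampe, J., Kreiss, J.-P.} and \textsc{Paparoditis, E.} (2018). Bootstrap based inference for sparse high-dimensional time series models. arXiv:1806.11083.

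\bibitem[Lepski et~al.(1999)]{LNS}
\textsc{Lepski, O., Nemirovski, A.} and \textsc{Spokoiny, V.} (1999). On estimation of the $L_r$ norm of a regression function. \textit{Probability Theory and Related Fields} \textbf{113} 221--253.

\bibitem[Loh and Wainwright(2012)]{LW}
\textsc{Loh, P.-L.} and \textsc{Wainwright, M.~J.} (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \textit{Annals of Statistics} \textbf{40} 1637--1664.

\bibitem[Lyu et~al.(2020)]{LKL}
\textsc{Lyu, X., Kang, J.} and \textsc{Li, L.} (2020). Statistical inference for high-dimensional vector autoregression with measurement error. arXiv:2009.08011. Published in \textit{Statistica Sinica}.

\bibitem[Mikusheva and Sun(2022)]{MS}
\textsc{Mikusheva, A.} and \textsc{Sun, L.} (2022). Inference with many weak instruments. \textit{Review of Economic Studies} \textbf{89} 2663--2686.

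\bibitem[Patriota et~al.(2009)]{PSB}
\textsc{Patriota, A.~G., Sato, J.~R.} and \textsc{Blas Achic, B.~G.} (2009). Vector autoregressive models with measurement errors for testing Granger causality. arXiv:0911.5628.

\bibitem[Saulis and Statulevi\v{c}ius(1991)]{SS}
\textsc{Saulis, L.} and \textsc{Statulevi\v{c}ius, V.~A.} (1991). \textit{Limit Theorems for Large Deviations}. Kluwer.

\bibitem[Spencer(1977)]{Spencer}
\textsc{Spencer, J.} (1977). Balancing games. \textit{Journal of Combinatorial Theory, Series B} \textbf{23} 68--74.

\bibitem[Walker(1960)]{Walker}
\textsc{Walker, A.~M.} (1960). Some consequences of superimposed error in time series analysis. \textit{Biometrika} \textbf{47} 33--43.

\bibitem[Zhang and Zhang(2014)]{ZZ}
\textsc{Zhang, C.-H.} and \textsc{Zhang, S.~S.} (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \textit{Journal of the Royal Statistical Society, Series B} \textbf{76} 217--242.

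\bibitem[Zheng and Raskutti(2019)]{ZR}
\textsc{Zheng, L.} and \textsc{Raskutti, G.} (2019). Testing for high-dimensional network parameters in auto-regressive models. \textit{Electronic Journal of Statistics} \textbf{13} 4977--5043.

\end{thebibliography}

\end{document}
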